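# A Short Proof that Consistent Learning with Recency Can Converge to Strict Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Fudenberg and Levine (2014) construct learning procedures that discount old observations, are approximately universally consistent, and converge with probability one to a strict Nash equilibrium. We give a short, self-contained proof of their theorem. The player uses a logit response to his recursively weighted belief, and switches to the exact best response when that belief is almost a point mass. The switch can hurt him only when he sees an outcome to which he gave almost no weight, and such observations always have small total weight. The resulting rule has one parameter and needs no lower bound on how strict the equilibrium is. The same argument covers limited memory.

**Keywords:** Learning, Recency, Universal Consistency, Strict Nash Equilibrium

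## 1. Introduction

People who learn from experience tend to give old observations less weight than new ones (see, for example, Cheung and Friedman (1997)). Fudenberg and Levine (2014), hereafter FL, show that a learning procedure with this bias can meet two demands at once. It can do almost as well as the best response to the discounted sample, whatever generates the data. It can also lead the players who use it to a strict Nash equilibrium, provided the game has one that is sufficiently strict.

Their proof, the only one we know of, has three stages. First, they bound the regret of a smoothed best response to recursively weighted beliefs, using a Lipschitz estimate from the implicit function theorem. Second, they show that a large random memory approximates those beliefs. Third, they create absorbing states by rounding the mixed action to a pure one when the memory is unanimous and the mixed action is already nearly pure. The rounding is harmless because it is small in every period. To arrange this, the smoothing is tuned to the strictness of the equilibrium.

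We replace this with a counting argument. A switch to the exact best response need not be small, because it is rarely wrong. A player who is almost sure of an outcome loses by best responding to it only when he is surprised. Each surprise raises the weight of the surprising outcome, so surprises cannot accumulate. The switch can be defined directly on the recursively weighted belief, and so the proof needs no second memory model, no Lipschitz estimate, and no tuning to the equilibrium. Sections 4 and 5 contain the whole proof. FL state their theorem for "recursive-memory" procedures but construct one with finite memory, so Section 6 obtains that property as well.

The other ingredients are borrowed. The switch is a version of FL's "stuck" state. The regret bound for the logit response is the standard exponential weights calculation (Cesa-Bianchi and Lugosi (2006)), which we give in full. See Fudenberg and Levine (1995) for the consistency of this response without discounting, and Chernov and Zhdanov (2010) for discounted bounds. The convergence argument follows the random search of Hart and Mas-Colell (2006), together with FL's observation that one player's change of action frees the others. Marden, Arslan and Shamma (2009) also use long runs of repeated play to control a fading memory.

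## 2. The Model

A player has a finite set of actions $A$ and faces a finite set of outcomes $Y$. In period $t=1,2,\ldots$ he uses a mixed action $\alpha_t\in\Delta(A)$ and then observes an outcome $y_t$, which nature may choose in any way on the basis of earlier actions and outcomes. We identify each outcome with the point mass on it, extend the utility function $u(a,y)$ bilinearly, and put $U(\phi)=\max_a u(a,\phi)$.

Utilities satisfy a known bound $|u|\le \overline U$. Replacing $u$ by $(u+\overline U)/(2\overline U)$ preserves best responses and divides utility differences by $2\overline U$. We therefore work in units where $0\le u\le 1$.

In a game there are $n$ players with finite action sets $A^i$ and payoff functions $w^i$. They move simultaneously and randomize independently. The outcome for player $i$ is the profile $a_t^{-i}$ of his opponents' actions. A profile $a$ is a *strict Nash equilibrium* if each $a^i$ is the unique best response to $a^{-i}$.

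## 3. Recency and the Learning Rule

### 3.1. Recursive Weighting

Fix $0<\mu\le 1/4$ and any prior $\phi_0\in\Delta(Y)$. Beliefs follow

$$\phi_t=(1-\mu)\phi_{t-1}+\mu y_t. \tag{1}$$

At date $t$, the observation made at date $\tau\le t$ thus has *weight* $\mu(1-\mu)^{t-\tau}$. For any sequence $z_1,z_2,\ldots$ write

$$\langle z\rangle_t=\sum_{\tau=1}^t\mu(1-\mu)^{t-\tau}z_\tau .$$

The *weighted regret* is

$$R_t=U(\phi_t)-\langle u(\alpha,y)\rangle_t .$$

A procedure is *$\epsilon$-universally consistent* if $\limsup_t R_t\le\epsilon$ for every sequence of outcomes. This is FL's criterion. Their quantity $c_t/\Lambda_t$ differs from $R_t$ only in dividing the second term by $1-(1-\mu)^t$, which tends to one.

### 3.2. The Rule

Let $\beta=1/\sqrt\mu$, and define the logit response by

$$\ell(\phi)[a]=\frac{e^{\beta u(a,\phi)}}{\sum_{b\in A} e^{\beta u(b,\phi)}} .$$

A player with belief $\phi$ is *locked on $y$* if $\phi(y)>1-\mu/2$ and $y$ has a unique best response. There is at most one such $y$. If there is none, he is *unlocked*. In period $t$ he applies the following rule to $\phi=\phi_{t-1}$.

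> **Rule.** If locked on $y$, play the best response to $y$. If unlocked, play $\ell(\phi)$.

In FL's terms this is a Markov belief based strategy. It uses only the player's own payoffs, and its only parameter is $\mu$.

## 4. Approximate Universal Consistency

Put $\kappa=(1+\log|A|)\sqrt\mu$.

**Theorem 1.** *Under the rule, $\limsup_t R_t\le\kappa+2|Y|\mu$ for every sequence of outcomes.*

*Proof.* Write $\ell_t=\ell(\phi_{t-1})$.

*Step 1: locking is rarely wrong.* Call the observation $y_\tau$ a *surprise* if $\phi_{\tau-1}(y_\tau)<\mu$, and let $s_\tau$ be the indicator of this event. Then

$$u(\alpha_\tau,y_\tau)\ge u(\ell_\tau,y_\tau)-s_\tau. \tag{2}$$

Indeed, an unlocked player uses $\ell_\tau$, a player locked on $y_\tau$ best responds to it, and a player locked on another outcome is surprised.

Fix $t$ and $y$, and let $r\le t$ be the last date, if any, at which $y$ came as a surprise. At date $r$ the surprises equal to $y$ have total weight at most $\phi_r(y)<2\mu$, and afterwards their weights only fall. Summing over $y$ gives

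$$\langle s\rangle_t\le 2|Y|\mu. \tag{3}$$

*Step 2: the logit response has small regret.* Let $V(\phi)=\beta^{-1}\log\sum_a e^{\beta u(a,\phi)}$. Since $-\log\ell(\phi)[a]=\beta\,(V(\phi)-u(a,\phi))$ and the entropy of $\ell(\phi)$ is at most $\log|A|$,

$$U(\phi)\le V(\phi)\le u(\ell(\phi),\phi)+\sqrt\mu\,\log|A|. \tag{4}$$

Write (1) as $\phi_t=\phi_{t-1}+\mu(y_t-x_t)$, where $x_t=\phi_{t-1}$ is what is forgotten. The numbers $z_a=\beta\mu\,[u(a,y_t)-u(a,x_t)]$ satisfy $|z_a|\le\sqrt\mu\le1$, so $e^{z_a}\le 1+z_a+z_a^2\le 1+z_a+\mu$. Using $\log q\le q-1$, we get

$$V(\phi_t)-V(\phi_{t-1})=\frac1\beta\log\sum_a\ell_t[a]\,e^{z_a}\le\mu\,\bigl[u(\ell_t,y_t)-u(\ell_t,x_t)+\sqrt\mu\,\bigr]. \tag{5}$$

By (4), $u(\ell_t,x_t)\ge V(\phi_{t-1})-\sqrt\mu\log|A|$. Hence

$$V(\phi_t)\le(1-\mu)V(\phi_{t-1})+\mu\,[u(\ell_t,y_t)+\kappa],$$

and iterating gives

$$U(\phi_t)\le V(\phi_t)\le\langle u(\ell,y)\rangle_t+\kappa+(1-\mu)^tV(\phi_0). \tag{6}$$

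The theorem follows from (2), (3) and (6). $\square$

The bound holds along every path, so it holds however nature reacts to the player's past actions.

## 5. Convergence to Strict Nash Equilibrium

FL's main result, their Theorem 3, fixes $\psi>0$ before the procedures are chosen. It assumes an equilibrium at which every deviation loses at least $\psi\overline U$. Such an equilibrium is strict, so the next theorem gives their result, with the same procedures for all $\psi$.

**Theorem 2.** *Fix the action sets and $\epsilon,\overline U>0$. For all sufficiently small $\mu$, the rule is $\epsilon$-universally consistent for every player and all payoffs with $|w|\le\overline U$. If all players use the rule and the game has a strict Nash equilibrium, then with probability one some strict Nash equilibrium is played in all but finitely many periods.*

*Proof.* For consistency, take $\mu$ so small that the bound in Theorem 1 is at most $\epsilon/(2\overline U)$ for every player.

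For convergence, let $a^*$ be a strict equilibrium. Players with a single action can be ignored. If only one player remains, he is locked from the start and plays his equilibrium action. So assume that $n\ge2$ and that everyone has at least two actions.

An unlocked player uses each action with probability at least $\eta=e^{-\beta}/\max_i|A^i|$. Choose $K$ with $(1-\mu)^K<\mu/2$. We need three facts about locking.

1. Each of the three latest observations has weight at least $\mu(1-\mu)^2\ge\mu/2$. So a player can be locked on $y$ only if they all equal $y$.
2. The $K$ latest observations together have weight above $1-\mu/2$. So if they all equal $y$, and $y$ has a unique best response, the player is locked on $y$.
3. A player who is locked on $y$ and observes $y$ stays locked on $y$.

Say that play is *absorbed* if, for some strict equilibrium $a$, every player $i$ is locked on $a^{-i}$. By fact 3, $a$ is then played forever. Consider any history through a date $t\ge1$.

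*Suppose $a_t$ is a strict equilibrium.* By fact 1, each player $i$ is either unlocked or locked on $a_t^{-i}$. In both cases he repeats $a_t^i$ with probability at least $\eta$. Applying this $K$ times, we see that $a_t$ is repeated $K$ times with probability at least $\eta^{nK}$. Play is then absorbed, by fact 2.

*Suppose $a_t$ is not a strict equilibrium.* Choose $i$ such that $a_t^i$ is not the unique best response to $a_t^{-i}$, and choose any $j\ne i$. Player $i$ is either unlocked or locked on $a_t^{-i}$, and in both cases he changes his action at $t+1$ with probability at least $\eta$. If he does, $j$ is unlocked by fact 1, and changes his action at $t+2$ with probability at least $\eta$. Now $i$ has seen $j$ change, and everyone else has seen $i$ change, within the observations of dates $t,t+1,t+2$. All players are therefore unlocked. Thus $a_{t+3}=a^*$ with probability at least $\eta^n$, and the first case applies.

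After any history, then, play is absorbed within $K+3$ periods with probability at least $c=\eta^{nK+n+2}$. The probability that it is not absorbed by date $1+m(K+3)$ is at most $(1-c)^m$, which tends to zero. $\square$

Once play is absorbed, the mixed actions are exactly the equilibrium actions, and by (1) the beliefs converge to the equilibrium as well.

## 6. Limited Memory

### 6.1. Random Forgetting

The same proof works for the simplest of FL's limited memory procedures, their case $k=p=1$. The player stores $M\ge4$ observations, initially arbitrary. At the end of period $t$ he discards one, chosen uniformly and independently of everything else, and then stores $y_t$.

Let $\tilde\phi_t$ be the empirical distribution of the memory, and put $\mu=1/M$. The player applies the rule to $\tilde\phi_{t-1}$, so he can be locked only when his memory is unanimous. Regret is still measured against the belief $\phi_t$ of (1), with $\phi_0=\tilde\phi_0$. As in FL's passage to limited memory, the estimate is one in expectation.

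**Theorem 3.** *With this memory, for every strategy of nature,*

$$\limsup_t E R_t\le\kappa+|Y|\mu+\sqrt{|Y|\mu},$$

*and the convergence conclusion of Theorem 2 holds.*

*Proof.* In Step 1, define $\ell_\tau$ and surprises using $\tilde\phi_{\tau-1}$, so that (2) still holds. A surprise is now an outcome absent from the memory. The memory therefore holds at most one surprise for each $y$. Whatever is observed at date $\tau$ is still stored at date $t$ with probability $(1-\mu)^{t-\tau}$. Hence $E\langle s\rangle_t$ is $\mu$ times the expected number of stored surprises, and is at most $|Y|\mu$.

In Step 2, let $x_t$ be the discarded observation. Then $\tilde\phi_t=\tilde\phi_{t-1}+\mu(y_t-x_t)$, so (5) holds for $\tilde\phi$. Given everything that precedes the discard, $x_t$ has mean $\tilde\phi_{t-1}$. So (6) holds for $\tilde\phi$ in expectation.

It remains to replace $EU(\tilde\phi_t)$ by $EU(\phi_t)$. The difference $d_t=\tilde\phi_t-\phi_t$ satisfies

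$$d_t=(1-\mu)d_{t-1}+\mu(\tilde\phi_{t-1}-x_t).$$

The vector $\tilde\phi_{t-1}-x_t$ has conditional mean zero, and its squared Euclidean norm has conditional mean $1-\|\tilde\phi_{t-1}\|_2^2\le1$. Thus $E\|d_t\|_2^2\le(1-\mu)^2E\|d_{t-1}\|_2^2+\mu^2$, and by induction $E\|d_t\|_2^2\le\mu$. The replacement costs at most $E\|d_t\|_1\le\sqrt{|Y|\mu}$, which proves the regret bound.

For convergence, take $K=M$ and fix the history and memories at date $t$. With probability $\mu^{n(K+3)}$, independently of the randomization over actions, every player discards his oldest observation in each of the next $K+3$ periods. (Order the initial observations arbitrarily.) On this event the conclusions of facts 1 and 2 hold for the observations from date $t$ on, which are the only ones used in the proof of Theorem 2. Fact 3 always holds. That proof therefore applies with $c$ multiplied by $\mu^{n(K+3)}$. $\square$

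### 6.2. Bounded Recall

A player who remembers the order of his last $K$ observations, as in Young (1993), can have both finite memory and a regret bound on every path. Take $K$ as in Section 5. Let him apply the rule to the belief $\phi'_t$ obtained by running (1) from the prior over those observations only. Then $\phi_t'=\phi_t$ for $t\le K$, and afterwards

$$\phi_t-\phi'_t=(1-\mu)^K(\phi_{t-K}-\phi_0).$$

Every probability and every expected utility thus changes by less than $\mu/2$. A player locked on the wrong outcome is therefore still surprised in the sense of Step 1. Each logit probability is at least $e^{-\beta\mu}\ge1-\sqrt\mu$ times its former value. So (2), and with it Theorem 1, holds with an additional error of $\sqrt\mu$.

The convergence proof is unchanged. Facts 1 and 2 still hold, and fact 3 is needed only after $K$ identical observations, when a further one leaves $\phi'$ fixed.

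## 7. Conclusion

The theorem of Fudenberg and Levine follows from the usual regret bound for the logit response and two elementary properties of recency. Surprises have small total weight, so a player who is almost sure of the outcome can safely best respond to it. Recent observations have weight bounded away from zero, so two changes of action restart the search for an equilibrium. Like the original, this argument gives no useful bound on the time to convergence, and it does not address games whose equilibria are all mixed.
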